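\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dist}{\operatorname{dist}}
\begin{document}

\title{A ball--box theorem and optimality conditions of half-integer order for smooth backward systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the size, in each direction, of the set of states produced by spike variations of length $\theta$ in a nonlinear controlled backward stochastic differential equation. The generator is smooth, with bounded derivatives in $(y,z)$. The reference trajectory is a smooth function of an uncontrolled diffusion, and along it the control changes the generator by a bounded amount. No convexity or symmetry is assumed. From the generator we construct an increasing sequence of linear spaces. Near a point where they have locally constant dimensions and fill the state space, the attainable set lies between two boxes with sides of order $\theta^{w_j/2}$, for explicit integers $w_j$. At points of locally constant dimensions we also obtain necessary optimality conditions of each order $\theta^{3/2},\theta^{5/2},\dots$ When the diffusion is the Brownian motion, we deduce a rank condition which is sufficient for accessibility, and necessary if the generator is analytic.

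\

\textbf{Keywords}. Backward stochastic differential equation, spike variation, attainable set, ball--box theorem, singular control, maximum principle.

\

\textbf{AMS Subject Classification}. 93E20, 93B03, 60H10.
\end{abstract}

\section{Introduction}

This paper concerns the controlled backward stochastic differential equation (BSDE)
\begin{equation}\label{state}
\left\{
\begin{array}{l}
dy_t^v=b(t,X_t,y_t^v,z_t^v,v_t)\,dt+z_t^v\,dW_t,\\
y_T^v=\xi,
\end{array}
\right.
\end{equation}
in $\R^n$. Here $W$ is a $d$-dimensional Brownian motion, $X$ is an uncontrolled diffusion, and the control $v$ takes values in a set $U$ which need not be convex. The usual cost is
\begin{equation}\label{cost}
J(v)=g(y_0^v)+\E\int_0^Th(t,X_t,y_t^v,z_t^v,v_t)\,dt .
\end{equation}
A spike variation replaces a reference control $u$ by another control on a short interval $[\tau,\tau+\theta]$. We ask which displacements of $y_\tau$ can be produced in this way.

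The maximum principle for this problem is due to Dokuchaev and Zhou \cite{DZ}. Bahlali \cite{Ba} treats strict and relaxed controls after making the integral cost one more component of the state. In his proof a spike moves the state by $O(\theta)$, and the dependence on $z$ leads to remainders which he estimates by $\theta^{3/2}$. The term of order $\theta$ gives the maximum condition. For singular controls this term vanishes, and one needs to know what comes after it. Second order conditions for forward and recursive systems are given by Zhang and Zhang \cite{ZZ} and by Dong and Meng \cite{DM}.

For ordinary differential equations, such questions are answered by the accessibility theorem of Sussmann and Jurdjevic \cite{SJ}, the ball--box theorem (Nagel, Stein and Wainger \cite{NSW}; see also \cite{Be}), and the high order conditions of Goh \cite{Go} and Krener \cite{Kr}. For linear backward systems, Peng \cite{Pe} found a rank condition for controllability. The linear theory is developed further in \cite{WYYY,Su,LW}. In the nonlinear case, Karnam, Ma and Zhang \cite{KMZ} and \.{I}\c{s}eri and Zhang \cite{IZ} describe the closure of the attainable set by Hamilton--Jacobi--Bellman equations. The latter observe that this closure is convex. A related convexity appears in the viability theorem of Buckdahn, Quincampoix and R\u{a}\c{s}canu \cite{BQR}. We know of no earlier two-sided estimate of the attainable set of a nonlinear BSDE.

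Our main result is such an estimate. We assume that the generator is smooth with bounded derivatives in $(y,z)$, that the reference trajectory is a smooth function of $(t,X_t)$, and that the control acts boundedly along it. A single recursive formula then defines linear spaces
\[
\{0\}=V_1(t,x)\subset V_2(t,x)\subset V_3(t,x)\subset\cdots\subset\R^n .
\]
A point is called $N$-regular if the dimensions of $V_1,\dots,V_N$ are constant near it. These points form a dense open set. Suppose that $V_N=\R^n$ at such a point. Take a basis adapted to the $V_k$, and let $w_j$ be the first $k$ for which $V_k$ contains the $j$-th basis vector. Theorem \ref{main} states that, for small $\theta$, the set $\A$ of displacements satisfies
\[
\big\{y:|y^j-a^j\theta^{w_j/2}|\le c\,\theta^{w_j/2}\ \ \forall j\big\}\ \subset\ \A\ \subset\
\big\{y:|y^j|\le C\theta^{w_j/2}\ \ \forall j\big\},
\]
where $a^j=0$ whenever $w_j$ is odd. The theorem has a version for $V_N\ne\R^n$, and an example shows that regularity cannot be omitted.

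The result differs from the deterministic one in three ways. The boxes are in linear coordinates, and they can have full dimension when the Lie rank condition fails. Half-integer powers of $\theta$ occur. Finally, the exponents are not determined by the germ of $b$ along the reference trajectory.

The last fact reflects the difficulty stressed in \cite{Ba}: there is no pointwise estimate of $z$. A spike can change $z$ by an amount of order one during a time $\theta^\nu$, $\nu=2,3,\dots$, and each of these time scales can create new directions. We therefore use one limit equation for each scale. Weighted dilations and the symmetries of their limits are classical tools in deterministic control \cite{Sus,BS}. Here they are combined with the convexity of the attainable set, which lets us prescribe $z$ on the short scales.

We give two applications. The first is a sequence of necessary optimality conditions: for odd $k$, at a $k$-regular point, the adjoint process of an optimal control is orthogonal to $V_k$ as soon as it is orthogonal to $V_{k-1}$. The second, for $X=W$, is a rank condition for the attainable set to have interior points. It is necessary and sufficient for analytic generators.

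Section 2 contains the assumptions and the definition of the spaces $V_k$. In Section 3 we pass to adapted coordinates and estimate the rescaled equations. The ball--box theorem is proved in Section 4, and Section 5 gives the applications.

\

The letters $c,C$ stand for positive constants, and $\asymp$ means that a ratio lies between two of them. The columns of an $n\times d$ matrix $z$ are written $z^{(i)}$, and $z\in V^d$ means that they all belong to $V$. The relative interior of a convex set is denoted by $\ri$. Smooth means $C^\infty$.

\section{Formulation of the problem}

Let $(\mathcal F_t)$ be the augmented filtration of $W$. Let $X$ solve
\[
dX_t=\beta(t,X_t)\,dt+\sigma(t,X_t)\,dW_t
\]
in $\R^l$, with $X_0$ deterministic. The coefficients are smooth, and Lipschitz in $x$ uniformly in $t\in[0,T]$. The matrix $\sigma$ may be degenerate. We set
\[
D_i=\sigma^{(i)}\!\cdot\nabla_x,\qquad D=(D_1,\dots,D_d),\qquad
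\mathcal L=\partial_t+\beta\cdot\nabla_x+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla_x^2).
\]

The set $U$ is a nonempty Borel subset of a Euclidean space. A strict control is a progressively measurable process with values in $U$. A relaxed control takes values in the probability measures on $U$, and the generator is then integrated against it. Controls are strict unless we say otherwise.

We fix a reference control $u_t=u(t,X_t)$ whose trajectory is $y^u_t=\gamma(t,X_t)$, $z_t^u=D\gamma(t,X_t)$, with $\gamma$ smooth. We add to $U$ a point $*$ which stands for the choice $u(t,x)$. This creates no new trajectory. Put
\[
f(t,x,y,z,v)=b(t,x,\gamma+y,D\gamma+z,v)-b(t,x,\gamma,D\gamma,*).
\]
The difference $(y,z)=(y^v-y^u,z^v-z^u)$ solves
\begin{equation}\label{eq}
dy_t=f(t,X_t,y_t,z_t,v_t)\,dt+z_t\,dW_t .
\end{equation}
We work with this equation, under the following standing assumptions:
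\begin{equation}\label{H}
\begin{array}{l}
f\text{ is Borel, and smooth in }(t,x,y,z)\text{ for each }v\in U;\\
f(t,x,0,0,v)\text{ is bounded, and }f(t,x,0,0,*)=0;\\
\text{each derivative of }f\text{ in }(y,z)\text{ of order at least one is bounded.}
\end{array}
\end{equation}
The bounds are uniform in all variables, including $v$. They hold, for instance, if $u$ is smooth and $b$ is smooth and bounded, with bounded derivatives in $(y,z)$.

For processes on an interval $[t,t']$ and $q\ge2$, let $\|y,z\|_q$ be the $L^q$ norm of $\sup_s|y_s|+(\int|z_s|^2ds)^{1/2}$. For every control and every terminal value in $L^q$, equation (\ref{eq}) has a unique solution with $\|y,z\|_q<\infty$. If $(\bar y,\bar z)$ has finite norm and solves the same equation with an additional drift $e$, then
\begin{equation}\label{stab}
\|y-\bar y,z-\bar z\|_q\le C_q\Big\|\,|y_{t'}-\bar y_{t'}|+\int_t^{t'}|e_s|\,ds\Big\|_{L^q}.
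\end{equation}
The constant does not depend on the control or on the interval. See \cite{PP} and \cite[Proposition 3.2 and Theorem 4.2]{BDHPS}.

\begin{definition}
Start $X$ from $x$ at time $t$, and solve (\ref{eq}) on $[t,t']$ with $y_{t'}=0$ and a control adapted to the increments of $W$ after $t$. The attainable set $\A(t,t',x)$ consists of all the resulting (deterministic) values $y_t$. Its closure is denoted by $K(t,t',x)$.
\end{definition}

Thus $\A(\tau,\tau+\theta,x)$ is the set of displacements produced by spike variations when $X_\tau=x$. These sets are uniformly bounded by (\ref{stab}). Using the control $*$, we see that they contain $0$ and increase with $t'$.

For smooth maps $y(t,x)\in\R^n$ and $z(t,x)\in\R^{n\times d}$, put
\[
F^v(y,z)=f(t,x,y,Dy+z,v)-\mathcal Ly-\sum_{i=1}^dD_iz^{(i)} .
\]

\begin{definition}\label{flag}
Let $\V_0=\V_1=\{0\}$. For $k\ge2$, let $\V_k$ be the module, over the smooth real functions of $(t,x)$, generated by $\V_{k-1}$ and by the Taylor coefficients of $\rho^k$ at $\rho=0$ in
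\begin{equation}\label{rule}
\rho^{2\nu}F^v\Big(\sum_{j<k}\rho^j\mathbf y_j,\ \sum_{\nu\le j<k}\rho^{j-\nu}\mathbf z_j\Big),
\end{equation}
where $1\le\nu\le k/2$ is an integer, $v\in U$, $\mathbf y_j\in\V_j$ and $\mathbf z_j\in\V_j^d$. Let $V_k(t,x)$ be the space of values of $\V_k$ at $(t,x)$. A point is $N$-regular if $\dim V_k$ is constant near it for every $k\le N$.
\end{definition}

Terms with $j\ge k$ would not affect the coefficient of $\rho^k$. The module $\V_2$ is generated by the maps $f^v=f(t,x,0,0,v)$. One obtains $\V_3$ by adding the maps
\begin{equation}\label{V3}
f_{z^{(i)}}(t,x,0,0,v)\,f^{v'}-D_if^{v'},\qquad v,v'\in U .
\end{equation}
From $\V_4$ on, the values of $f$ at nonzero $z$ enter through $\nu\ge2$.

Each $\dim V_k$ is lower semicontinuous and takes finitely many values. Hence the $N$-regular points form a dense open set. If $f$ does not depend on $(t,x)$, induction shows that $\V_k$ consists of all smooth maps into a fixed subspace, so that every point is $N$-regular for every $N$.

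\section{Problem in adapted coordinates}

\subsection{Preliminary results}

The convexity in the first lemma is noted in \cite{IZ}. The second lemma is one half of the dynamic programming principle of \cite{KMZ,IZ}. We prove the forms that we need.

\begin{lemma}\label{convex}
The set $K(t,t',x)$ is convex, and $\ri K(t,t',x)\subset\A(t,t',x)$.
\end{lemma}

\begin{proof}
Assume $t<t'$, and let $a_0,\dots,a_m$ be attained by controls $v^0,\dots,v^m$. For small $\varepsilon>0$, take a function of $W_{t+\varepsilon}-W_t$ which is uniformly distributed on $[0,1]$. Given a probability vector $\lambda$, cut $[0,1]$ into consecutive intervals of lengths $\lambda_i$, and let $A_i$ be the corresponding events. Use the control $*$ until $t+\varepsilon$, and then $v^i$ on $A_i$. Call $\Psi_\varepsilon(\lambda)$ the resulting value $y_t$.

On $A_i$ we have $y_{t+\varepsilon}=y^{v^i}_{t+\varepsilon}$, and the latter variable tends to $a_i$ in $L^2$. Also $|y_t-\E y_{t+\varepsilon}|\le C\sqrt\varepsilon$. Therefore $\Psi_\varepsilon(\lambda)\to\sum\lambda_ia_i$ uniformly in $\lambda$, and $K$ is convex.

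Let $a\in\ri K$. Choose the $a_i$ as the vertices of a simplex $\Sigma$ with the same affine hull as $K$ and with $a\in\ri\Sigma$. By (\ref{stab}), $\Psi_\varepsilon$ is continuous. For small $\varepsilon$, the map $\sum\lambda_ia_i\mapsto a+\sum\lambda_ia_i-\Psi_\varepsilon(\lambda)$ sends $\Sigma$ into itself. Brouwer's theorem gives $\lambda$ with $\Psi_\varepsilon(\lambda)=a$.
\end{proof}

\begin{lemma}\label{dpp}
Let $t\le t_1\le t'$.
\begin{enumerate}
\item There are continuous maps $a_1,a_2,\dots$ such that $\{a_i(x)\}$ is a dense subset of $K(t_1,t',x)$ for every $x$.
\item Start $X$ from $(t,x)$. Let $(y,z)$ solve (\ref{eq}) on $[t,t_1]$, in the filtration of the increments after $t$. If $y_{t_1}\in K(t_1,t',X_{t_1})$ a.s., then $y_t\in K(t,t',x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a fixed control on $[t_1,t']$, the attained point is a continuous function of $x$, by (\ref{stab}) and dominated convergence. The space $C(\R^l;\R^n)$ is separable and metrizable for locally uniform convergence. So this family of functions has a dense sequence $(a_i)$, given by controls $v^i$.

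For the second assertion, let $A_i$ be the event that $i$ is the first index with $|a_i(X_{t_1})-y_{t_1}|<\varepsilon$. Continue the control after $t_1$ by $v^i$ on $A_i$. By uniqueness and the independence of the increments, the solution which vanishes at $t'$ equals $a_i(X_{t_1})$ at time $t_1$ on $A_i$. By (\ref{stab}), its value at time $t$ is within $C\varepsilon$ of $y_t$.
\end{proof}

\subsection{Change of coordinates}\label{coord}

Fix $N\ge2$ and an $N$-regular point $(t_0,x_0)$ with $t_0<T$. Put $n_k=\dim V_k(t_0,x_0)$. Near this point, choose a smooth invertible matrix $G(t,x)$ whose first $n_k$ columns span $V_k(t,x)$ for each $k\le N$. Define the weights
\[
w_j=k\quad\text{if }n_{k-1}<j\le n_k,\ k\le N,\qquad\qquad w_j=N+1\quad\text{if }j>n_N .
\]
All of them are at least $2$.

After multiplying $G-G(t_0,x_0)$ by a cutoff with small support, we may suppose that $G$ is invertible everywhere and constant outside a compact set. By It\^o's formula, $G(t,X_t)^{-1}y_t$ solves (\ref{eq}) with the generator
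\[
f_G=G^{-1}\Big[f\big(t,x,Gy,Gz+(DG)y,v\big)-(\mathcal LG)y-\sum_i(D_iG)z^{(i)}\Big],
\]
where $(DG)y$ has columns $(D_iG)y$. This generator satisfies (\ref{H}). The product rule for $\mathcal L$ and $D_i$ gives
\begin{equation}\label{cov}
F^v(Gy,Gz)=G\,F_G^v(y,z).
\end{equation}
Hence the modules of $f_G$ are $G^{-1}\V_k$. Its attainable sets are $G(t,x)^{-1}\A(t,t',x)$.

In Lemmas \ref{limit}--\ref{step} and in the proof of Theorem \ref{main}, we write $f$ for $f_G$. On a neighbourhood $\mathcal N$ of $(t_0,x_0)$ and for $k\le N$, the space $V_k(t,x)$ is now the fixed space $V_k$ spanned by the coordinate vectors of weight at most $k$. Let $\pi_k$ be the coordinate projection on $V_k$. Let $Y^{[k]}$ be the block of coordinates of $Y$ of weight $k$, and $E_k$ the corresponding subspace. For $0<|\rho|\le1$, set
\[
\delta_\rho=\operatorname{diag}(\rho^{w_1},\dots,\rho^{w_n}).
\]
These operations act on matrices column by column. It is important that $\rho$ may be negative.

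For $1\le\nu\le N$ and $z_*\in V_\nu^d$, put
\[
\Phi_\nu(\rho,t,x,Y,z_*,Z,v)=\rho^{2\nu}\delta_\rho^{-1}f\big(t,x,\delta_\rho Y,\ z_*+\rho^{-\nu}\delta_\rho(Z-\pi_\nu Z),\ v\big).
\]

\begin{lemma}\label{limit}
For each $v$, and for $(t,x)\in\mathcal N$, the function $\Phi_\nu$ extends smoothly to $\rho=0$. The function
\[
\hat f_\nu(Y,z_*,Z,v)=\pi_N\Phi_\nu(0,t_0,x_0,Y,z_*,Z,v)
\]
has the following properties.
\begin{enumerate}
\item It is a polynomial in $(Y,Z-\pi_\nu Z)$. Its block $\hat f_\nu^{[k]}$ depends on $(Y,z_*,Z)$ only through their projections by $\pi_{k-1}$.
\item For $\lambda\ne0$, $\ \hat f_\nu(\delta_\lambda Y,z_*,\lambda^{-\nu}\delta_\lambda Z,v)=\lambda^{-2\nu}\delta_\lambda\hat f_\nu(Y,z_*,Z,v)$.
\item For $k\le N$, the values of the $\hat f_\nu^{[k]}$ with $1\le\nu\le k/2$ span $E_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near a point of $\mathcal N$, a constant vector of $V_j$, $j\le N$, coincides with an element of $\V_j$. Apply Definition \ref{flag} to such constant maps. For $k\le N$, it shows that the coefficient of $\rho^k$ in the smooth function $\delta_\rho\Phi_\nu$ belongs to $V_k$. So the $j$-th component of this function vanishes to order $w_j$ at $\rho=0$, and $\Phi_\nu$ is smooth by Taylor's formula.

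The block $\hat f^{[k]}_\nu$ is zero if $k<2\nu$. Otherwise it is a Taylor coefficient of order $k-2\nu$. It then involves only $z_*\in V_\nu^d\subset V_{k-1}^d$, the $Y^{[j]}$ with $j\le k-2\nu$, and the $Z^{[j]}$ with $\nu<j\le k-\nu$. This proves 1. Replacing $\rho$ by $\lambda\rho$ gives 2.

For 3, evaluate (\ref{rule}) at $(t_0,x_0)$. The derivatives of $\mathbf y_j$ and $\mathbf z_j$ have values in $V_j$. Hence the last two terms of $F^v$ contribute only an element of $V_{k-1}$ to the coefficient of $\rho^k$. For the same reason, the arguments of $f$ have the form
\[
\delta_\rho Y(\rho)\qquad\text{and}\qquad z_*(\rho)+\rho^{-\nu}\delta_\rho\big(Z(\rho)-\pi_\nu Z(\rho)\big),
\]
with $Y(\rho)$, $Z(\rho)$ and $z_*(\rho)\in V_\nu^d$ polynomial in $\rho$. The block of weight $k$ of the coefficient of $\rho^k$ is therefore $\hat f_\nu^{[k]}(Y(0),z_*(0),Z(0),v)$. These blocks span $E_k$ by the definition of $V_k$.
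\end{proof}

\subsection{Estimates for the rescaled equations}

Put
\[
f_\nu^\rho(t,x,Y,Z,v)=\rho^{2\nu}\delta_\rho^{-1}f(t,x,\delta_\rho Y,\rho^{-\nu}\delta_\rho Z,v).
\]
Only the integral of $|Z|^2$ can be estimated, so we need a bound that is at most quadratic in $Z$.

\begin{lemma}\label{growth}
For $(t,x)\in\mathcal N$ and all $\rho,Y,Z,v$,
\begin{equation}\label{G}
|f_\nu^\rho(t,x,Y,Z,v)|\le C(1+|Y|)^{N+1}(1+|Z|^2).
\end{equation}
Outside $\mathcal N$ the same holds with $C|\rho|^{-N}$ in place of $C$.
\end{lemma}

\begin{proof}
Since $f_\nu^\rho(Y,Z)=\rho^{2\nu-2}f_1^\rho(Y,\rho^{1-\nu}Z)$, it suffices to treat $f_1^\rho$. The bound outside $\mathcal N$ follows from the linear growth of $f$.

Let $(t,x)\in\mathcal N$, $y=\delta_\rho Y$ and $z=\rho^{-1}\delta_\rho Z$. Expand the component $f^j$ in $y$ to order $N$. The remainder is at most $C|\rho|^{2N+2}|Y|^{N+1}$. For a multi-index $\alpha$ with $|\alpha|\le N$, put
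\[
\phi(z)=\partial_y^\alpha f^j(t,x,0,z,v),\qquad \kappa=w_j-\sum_i\alpha_iw_i .
\]
It remains to prove that
\begin{equation}\label{phi}
|\phi(z)|\le C|\rho|^{\kappa-2}(1+|Z|^2).
\end{equation}
By (\ref{H}), $\phi(0)$, $\phi'$ and $\phi''$ are bounded uniformly in $(t,x,v)$.

At $Y=0$, $z_*=0$, $Z=0$ we have $\partial_Y^\alpha\Phi_1^j=\rho^{2-\kappa}\phi(0)$. Thus $\phi(0)=0$ if $\kappa>2$, and $\phi(0)$ satisfies (\ref{phi}) in all cases. Next let $i\ge\nu$ and $e\in E_i^d$. Differentiate $\partial^\alpha_Y\Phi_\nu^j$ at $Y=0$, $Z=0$ in the direction $e$, with respect to $Z$ if $i>\nu$ and to $z_*$ if $i=\nu$. The result is $\rho^{\nu+i-\kappa}\phi'(z_*)e$, and it stays bounded as $\rho\to0$. Hence
\begin{equation}\label{van}
\phi'(z_*)e=0\qquad\text{if }z_*\in V_\nu^d,\quad e\in E_i^d,\quad 1\le\nu\le i,\quad \nu+i<\kappa .
\end{equation}

Now write
\[
\phi(z)-\phi(0)=\sum_{i=2}^{N+1}\int_0^1\phi'(z_{i,\lambda})z^{[i]}\,d\lambda,\qquad z_{i,\lambda}=\pi_{i-1}z+\lambda z^{[i]},
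\]
and note that $|z^{[i]}|\le|\rho|^{i-1}|Z|$. If $i+1\ge\kappa$, the $i$-th term is at most $C|\rho|^{\kappa-2}|Z|$. If $2i<\kappa$, it is zero by (\ref{van}) with $\nu=i$. In the remaining case, $\nu=\kappa-1-i$ satisfies $1\le\nu<i$. Then (\ref{van}) gives $\phi'(\pi_\nu z_{i,\lambda})z^{[i]}=0$, so that
\[
|\phi'(z_{i,\lambda})z^{[i]}|\le C|z_{i,\lambda}-\pi_\nu z_{i,\lambda}|\,|z^{[i]}|\le C|\rho|^{\nu+i-1}|Z|^2=C|\rho|^{\kappa-2}|Z|^2 .
\]
This proves (\ref{phi}).
\end{proof}

Letting $\rho\to0$ in (\ref{G}), we obtain
\begin{equation}\label{Ghat}
|\hat f_\nu(Y,z_*,Z,v)|\le C(1+|Y|)^{N+1}(1+|z_*|^2+|Z|^2).
\end{equation}
In particular, $\hat f_\nu$ has degree at most two in $Z$. The Lipschitz property of $f$ also gives, for $j\ge k$,
\begin{equation}\label{tri}
|\rho|^{j-k}\big|f_\nu^{\rho}(Y,Z)^{[j]}-f_\nu^{\rho}(\pi_{k-1}Y,\pi_{k-1}Z)^{[j]}\big|
\le C|\rho|\sum_{i\ge k}|\rho|^{i-k}\big(|Y^{[i]}|+|Z^{[i]}|\big).
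\end{equation}

Start $X$ from $(t,x)$. Let $0<\varepsilon\le1$ and $t(r)=t+\rho^{2\nu}r$. For a solution of (\ref{eq}) on $[t,t(\varepsilon)]$, set
\[
B_r=\rho^{-\nu}(W_{t(r)}-W_t),\qquad Y_r=\delta_\rho^{-1}y_{t(r)},\qquad Z_r=\rho^\nu\delta_\rho^{-1}z_{t(r)} .
\]
For either sign of $\rho$, $B$ is a Brownian motion, and
\begin{equation}\label{resc}
dY_r=f_\nu^\rho(t(r),X_{t(r)},Y_r,Z_r,v_{t(r)})\,dr+Z_r\,dB_r,\qquad 0\le r\le\varepsilon .
\end{equation}
Let $\Omega_\rho$ be the event that $|X-x|\le|\rho|^{1/2}$ on $[t,t(\varepsilon)]$. By the moment estimates for $X$, its complement has probability $O(|\rho|^q)$ for every $q$, locally uniformly in $(t,x)$.

\begin{lemma}\label{moments}
Let $(t,x)$ stay in a compact neighbourhood of $(t_0,x_0)$ interior to $\mathcal N$, and suppose that $|Y_\varepsilon|\le R$. For each $q\ge2$ and all sufficiently small $|\rho|$, we have $\|Y,Z\|_q\le C_{q,R}$. This is uniform in $(t,x)$, in $\varepsilon$ and in the control, strict or relaxed.
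\end{lemma}

\begin{proof}
Along the path of $X$, the bound (\ref{G}) holds with the additional factor $\Lambda=1+|\rho|^{-N}1_{\Omega_\rho^c}$, which tends to $1$ in every $L^q$. The bounds (\ref{G}) and (\ref{tri}) are preserved by averaging in $v$. If $d\bar Y=e\,dr+\bar Z\,dB$, the inequalities of Doob and Burkholder--Davis--Gundy give
\begin{equation}\label{BDG}
\|\bar Y,\bar Z\|_q\le C_q\Big\|\,|\bar Y_\varepsilon|+\int_0^\varepsilon|e_r|\,dr\Big\|_{L^q}.
\end{equation}

Suppose that the assertion holds, with every exponent, for the blocks of weight less than $k$. This is vacuous for $k=2$. By (\ref{G}) and H\"older's inequality, $\int_0^\varepsilon|f_\nu^\rho(\pi_{k-1}Y,\pi_{k-1}Z)|\,dr$ is bounded in $L^q$. The quantity
\[
S=\sum_{j\ge k}|\rho|^{j-k}\|Y^{[j]},Z^{[j]}\|_q
\]
is finite. By (\ref{BDG}) and (\ref{tri}), it satisfies $S\le C+C|\rho|S$. So $S\le2C$ for small $|\rho|$, and this bounds the block of weight $k$.
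\end{proof}

\section{The ball--box theorem}

\subsection{Approximation of attainable sets}

For $0\le s\le1$, put
\[
K_s^\rho(t,x)=\delta_\rho^{-1}K(t,t+\rho^2s,x).
\]
By Lemma \ref{moments} with $\nu=1$, these sets are uniformly bounded for $(\rho,t,x)$ near $(0,t_0,x_0)$. Define
\[
\hat K_s=\big\{Y\in V_N:\ \dist\big(Y,\pi_NK_s^\rho(t,x)\big)\to0\ \text{ as }(\rho,t,x)\to(0,t_0,x_0)\big\},
\]
where $\rho\neq0$ takes both signs. The sets $\hat K_s$ are convex, contain $0$ and increase with $s$. Since $K_s^{-\rho}=\delta_{-1}K_s^\rho$, we have
\begin{equation}\label{sym}
\delta_{-1}\hat K_s=\hat K_s .
\end{equation}
The next lemma shows that every limit generator $\hat f_\nu$ acts on these sets.

\begin{lemma}\label{step}
Let $s<1$, and let $L$ be the linear span of $\hat K_s$. Let $1\le\nu\le N$ be such that $\pi_\nu L=V_\nu$. Take
\[
Y_*\in\ri\hat K_s,\qquad v\in U,\qquad z_*\in V_\nu^d,\qquad Z_*\in L^d\ \text{ with }\ \pi_\nu Z_*=z_*^{[\nu]} .
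\]
Then, as $\varepsilon\downarrow0$, the set $\hat K_{s+\varepsilon}$ contains a point of the form
\begin{equation}\label{point}
Y_*-\varepsilon\hat f_\nu(Y_*,z_*,Z_*,v)+o(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
Choose a simplex $\Sigma\subset\hat K_s$ with affine hull $L$ and $Y_*\in\ri\Sigma$. Call its vertices $P_i$. Take $r_0>0$ such that $Y_*+Z_*e\in\ri\Sigma$ for all $e\in\R^d$ with $|e|\le r_0$. Let $\zeta$ be the first time at which $|B|=r_0$, and set
\[
\bar Y_r=Y_*+Z_*B_{r\wedge\zeta},\qquad \bar Z_r=Z_*1_{r<\zeta},\qquad \bar z_r=z_*1_{r<\zeta}.
\]

\emph{Step 1. The limit equation.} Consider, in $V_N$,
\begin{equation}\label{lim}
d\hat Y_r=\hat f_\nu(\hat Y_r,\bar z_r,\hat Z_r,v)\,dr+\hat Z_r\,dB_r,\qquad \hat Y_\varepsilon=\bar Y_\varepsilon .
\end{equation}
By Lemma \ref{limit}, the drift of each block depends only on the preceding blocks. So (\ref{lim}) is solved by successive martingale representations. By (\ref{Ghat}), (\ref{BDG}) and induction on the blocks,
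\[
\|\hat Y-\bar Y,\hat Z-\bar Z\|_q=O(\varepsilon)\qquad\text{for every }q .
\]
The drift is a polynomial in $(Y,Z)$ of degree at most two in $Z$. Replacing $(\hat Y,\hat Z)$ by $(\bar Y,\bar Z)$ therefore changes its expected integral by $O(\varepsilon^{3/2})$. Since $\E\bar Y_\varepsilon=Y_*$ and $\zeta>0$, the point $\hat Y_0$ has the form (\ref{point}).

It remains to prove that $\hat Y_0\in\hat K_{s+\varepsilon}$ for fixed $\varepsilon\le1-s$. Take any sequence $(\rho,t,x)\to(0,t_0,x_0)$. We realize all the equations (\ref{resc}) with the same Brownian motion $B$, and we put $t_1=t(\varepsilon)$.

\emph{Step 2. Choice of the terminal value.} On $\Omega_\rho$, the point $(t_1,X_{t_1})$ tends uniformly to $(t_0,x_0)$. By the definition of $\hat K_s$ and the first part of Lemma \ref{dpp}, there are measurable functions $P_i^\rho\in K_s^\rho(t_1,X_{t_1})$ of $X_{t_1}$ such that $\pi_NP_i^\rho\to P_i$ uniformly on $\Omega_\rho$.

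The barycentric coordinates $\lambda_i$ of $\bar Y_\varepsilon$ in $\Sigma$ are bounded below by a positive constant. Since $\rho^\nu\delta_\rho^{-1}z_*\to z_*^{[\nu]}=\pi_\nu Z_*$, the variable
\[
\chi^\rho=\pi_\nu Y_*+\rho^\nu\delta_\rho^{-1}z_*B_{\varepsilon\wedge\zeta}
\]
tends uniformly to $\pi_\nu\bar Y_\varepsilon$. The linear map $\lambda\mapsto(\sum\lambda_i,\sum\lambda_i\pi_\nu P_i)$ is onto $\R\times V_\nu$, because $\pi_\nu L=V_\nu$. Its small perturbations are onto as well, with bounded right inverses. Taking the correction of least norm, we obtain on $\Omega_\rho$ measurable weights $\lambda_i^\rho$, tending uniformly to $\lambda_i$, with
\[
\sum\lambda_i^\rho=1,\qquad \sum\lambda_i^\rho\pi_\nu P_i^\rho=\chi^\rho .
\]
They are eventually positive. Put $\eta^\rho=\sum\lambda^\rho_iP_i^\rho$ on $\Omega_\rho$, and $\eta^\rho=0$ elsewhere. By convexity, $\eta^\rho\in K_s^\rho(t_1,X_{t_1})$. These variables are uniformly bounded, and $\pi_N\eta^\rho\to\bar Y_\varepsilon$ in every $L^q$.

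Let $(Y,Z)$ solve (\ref{resc}) with the constant control $v$ and $Y_\varepsilon=\eta^\rho$. Since $t_1+\rho^2s\le t+\rho^2(s+\varepsilon)$, Lemma \ref{dpp} gives
\begin{equation}\label{in}
Y_0\in K^\rho_{s+\varepsilon}(t,x).
\end{equation}

\emph{Step 3. Identification of the unscaled process $z$.} Compare the corresponding solution $(y,z)$ of (\ref{eq}) with the martingale whose value at time $t(r)$ is
\[
\delta_\rho\pi_\nu Y_*+\rho^\nu z_*B_{r\wedge\zeta}.
\]
Its integrand with respect to $W$ is $\bar z_r$. On $\Omega_\rho$, the terminal values agree exactly in the coordinates of weight at most $\nu$. So they differ by $O(|\rho|^{\nu+1})$ in $L^2$. Along the martingale, $f$ is bounded, and the time interval has length at most $\rho^{2\nu}\le|\rho|^{\nu+1}$. Applying (\ref{stab}) and changing the time variable, we get
\begin{equation}\label{zconv}
\E\int_0^\varepsilon|z_{t(r)}-\bar z_r|^2\,dr\le C\rho^2 .
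\end{equation}

\emph{Step 4. Convergence.} We show by induction on $k\le N$ that
\[
\|Y^{[k]}-\hat Y^{[k]},Z^{[k]}-\hat Z^{[k]}\|_q\to0\qquad\text{for every }q .
\]
Assume this for the weights less than $k$. By (\ref{tri}) and Lemma \ref{moments}, we may replace $(Y,Z)$ by $(\pi_{k-1}Y,\pi_{k-1}Z)$ in the drift of $Y^{[k]}$. The integral of the absolute error tends to zero in every $L^q$. The new drift is
\[
\Phi_\nu^{[k]}\big(\rho,t(r),X_{t(r)},\pi_{k-1}Y_r,\pi_{k-1}\pi_\nu z_{t(r)},\pi_{k-1}Z_r,v\big).
\]
By Lemma \ref{limit}, (\ref{zconv}) and the induction hypothesis, it converges in measure on $[0,\varepsilon]\times\Omega$ to the drift of $\hat Y^{[k]}$. It is dominated by
\[
C\Lambda(1+|\pi_{k-1}Y_r|)^{N+1}(1+|\pi_{k-1}Z_r|^2).
\]
This bound converges in $L^1([0,\varepsilon]\times\Omega)$, and its time integral is bounded in every $L^q$. So the time integral of the absolute difference of the two drifts tends to zero in $L^1$, and then in every $L^q$ by interpolation. Inequality (\ref{BDG}) completes the induction.

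Thus $\pi_NY_0\to\hat Y_0$. The limit does not depend on the sequence or on the sign of $\rho$. With (\ref{in}), this gives $\hat Y_0\in\hat K_{s+\varepsilon}$.
\end{proof}

\subsection{Two-sided estimate}

We state the main result for the original system.

\begin{theorem}\label{main}
(Ball--box theorem for backward systems). Assume (\ref{H}). Let $(t_0,x_0)$ be $N$-regular, with $N\ge2$ and $t_0<T$. Let $G$, $n_N$ and the weights $w_j$ be as in Section \ref{coord}. Then there are constants $c,C,\theta_0>0$ and real numbers $a^1,\dots,a^{n_N}$, with
\[
a^j=0\quad\text{whenever }w_j\text{ is odd},
\]
such that the following holds for all $(\tau,x)$ near $(t_0,x_0)$ and $0<\theta\le\theta_0$, where $S=G(\tau,x)^{-1}\A(\tau,\tau+\theta,x)$.
\begin{enumerate}
\item Every $y\in S$ satisfies $|y^j|\le C\theta^{w_j/2}$ for $1\le j\le n$. The same is true of the points attained by relaxed controls.
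\item If $|\eta^j-a^j\theta^{w_j/2}|\le c\,\theta^{w_j/2}$ for $1\le j\le n_N$, then there is $y\in S$ with $y^j=\eta^j$ for $1\le j\le n_N$.
\end{enumerate}
In particular, if $V_N(t_0,x_0)=\R^n$, then $S$ lies between two boxes with sides of order $\theta^{w_j/2}$, and its volume is of order $\theta^{(w_1+\dots+w_n)/2}$.
\end{theorem}

\begin{proof}
We use the adapted coordinates. The first assertion is Lemma \ref{moments} with $\nu=\varepsilon=1$, $Y_1=0$ and $\rho=\sqrt\theta$.

The linear span of $\hat K_s$ increases with $s$. It is therefore a fixed space $L$ on some interval $[s,s']\subset[0,1]$ with $s<s'$. For this $s$, Lemma \ref{step} gives
\begin{equation}\label{inv}
\hat f_\nu(Y_*,z_*,Z_*,v)\in L
\end{equation}
whenever its hypotheses are satisfied.

We prove that $\pi_mL=V_m$ for $m\le N$. This is clear for $m=1$. Let $2\le m\le N$, and suppose that $\pi_{m-1}L=V_{m-1}$. Let $1\le\nu\le m/2$. Then $\nu\le m-1$, so $\pi_\nu L=V_\nu$. Given $z_*\in V_\nu^d$ and any matrix $Z$, choose $Z_*\in L^d$ with
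\[
\pi_{m-1}Z_*=z_*^{[\nu]}+\pi_{m-1}(Z-\pi_\nu Z).
\]
By (\ref{inv}) and the first property in Lemma \ref{limit},
\begin{equation}\label{inv2}
\pi_m\hat f_\nu(Y,z_*,Z,v)\in\pi_mL
\end{equation}
as soon as $\pi_{m-1}Y\in\pi_{m-1}(\ri\hat K_s)$. The last set is nonempty and open in $V_{m-1}$, and the left side of (\ref{inv2}) is a polynomial in $\pi_{m-1}Y$. So (\ref{inv2}) holds for all $Y$.

By the second property, (\ref{inv2}) remains true after applying any $\delta_\lambda$ to its left side. The coefficient of $\lambda^m$ gives $\hat f_\nu^{[m]}(Y,z_*,Z,v)\in\pi_mL$. By the third property, $E_m\subset\pi_mL$. Together with $\pi_{m-1}L=V_{m-1}$, this yields $\pi_mL=V_m$.

Hence $L=V_N$, and $\hat K_1$ has an interior point in $V_N$. By (\ref{sym}), its average $a$ with its image under $\delta_{-1}$ is again an interior point. The coordinates of $a$ of odd weight are zero. Choose $c>0$ such that the cube $a+[-2c,2c]^{n_N}$ lies in $\hat K_1$. Its finitely many vertices are approximated by points of the convex set $\pi_NK_1^\rho(\tau,x)$. So, for $(\rho,\tau,x)$ near $(0,t_0,x_0)$,
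\[
a+[-c,c]^{n_N}\subset\ri\big(\pi_NK_1^\rho(\tau,x)\big)=\pi_N\big(\ri K_1^\rho(\tau,x)\big).
\]
Take $\rho=\sqrt\theta$. By Lemma \ref{convex}, the points of $\delta_\rho\ri K_1^\rho(\tau,x)$ are attained by strict controls. This proves the second assertion.
\end{proof}

\begin{corollary}\label{order}
Let $(\tau,x)$ be $k$-regular, with $k\ge2$ and $\tau<T$. Let $p$ be orthogonal to $V_{k-1}(\tau,x)$ but not to $V_k(\tau,x)$. Denote by $M_\theta^+$ and $M_\theta^-$ the supremum and the infimum of $\langle p,\cdot\rangle$ on $\A(\tau,\tau+\theta,x)$. Then $M_\theta^+-M_\theta^-\asymp\theta^{k/2}$ as $\theta\to0$. If $k$ is odd, then $M_\theta^+\asymp\theta^{k/2}$ and $-M_\theta^-\asymp\theta^{k/2}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{main} with $N=k$. The coordinates of weight less than $k$ do not contribute to $\langle p,\cdot\rangle$, and those of weight $k+1$ contribute $O(\theta^{(k+1)/2})$. The coordinates of weight $k$ are $O(\theta^{k/2})$ and fill a cube of side $2c\,\theta^{k/2}$. This cube is centred at zero when $k$ is odd.
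\end{proof}

\begin{remark}\label{ex}
{\rm In the following examples $*=0\in U$, and every point is regular.

(a) Let $f=\mathsf Ay+\sum\mathsf C_iz^{(i)}+\mathsf Bv$, where $U$ is bounded and spans the control space. Then $V_2=\operatorname{Im}\mathsf B$ and $V_k=V_{k-1}+\mathsf AV_{k-2}+\sum\mathsf C_iV_{k-1}$ for $k\ge3$. The condition that some $V_N$ equal $\R^n$ is the rank condition of Peng \cite{Pe}.

(b) Let $U=[-1,1]$ and $f=(v,v\sin y^1)$. The Lie rank is one, and deterministic controls reach only the curve $y^2=1-\cos y^1$. Here $V_2=V_3$ is the first axis and $V_4=\R^2$. So adapted controls fill a box with sides of order $\theta$ and $\theta^2$.

(c) Let $d=1$, $U=\{0,1\}$ and $f=(v,\psi(z^1))$, where $\psi\not\equiv0$ is smooth with bounded derivatives and $\psi(0)=\psi'(0)=0$. Taking $\nu=2$ in (\ref{rule}), we find the weights $(2,4)$. This holds whatever the order of vanishing of $\psi$, even if $\psi=0$ near the origin.}
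\end{remark}

\begin{remark}
{\rm Regularity cannot be omitted. Let $d=1$, $U=[-1,1]$, $*=0$ and
\[
f=\big(v,\ tv+y^1,\ \psi(z^2)\big),
\]
where $\psi$ is smooth with compact support, vanishes near $0$ and equals $1$ on $[1,2]$. In the coordinates $(y^1,y^2-ty^1,y^3)$ the generator is $(v,0,\psi(z^2+tz^1))$. By induction, the elements of $\V_k$ have second component zero in these coordinates, and third component zero near $\{t=0\}$. So $V_k(0,x)$ is the first axis for every $k\ge2$. Without regularity, the theorem would give $y_0^3=O(\theta^q)$ for every $q$.

Now let $\zeta$ be the first time after $\theta/2$ at which $|W_t-W_{\theta/2}|=\theta^2/8$, capped at $\theta/2+\theta^4$. Take $y_0^1=0$, with $z^1=2/\theta$ on $[\theta/2,\zeta]$ and $z^1=0$ elsewhere. Let $v=0$ until $3\theta/4$. Then $|y^1_{3\theta/4}|\le\theta/4$, and a control which is constant in time on $[3\theta/4,\theta]$ brings $y^1$ back to zero. For this control, $y_0^3=-\E(\zeta-\theta/2)=-c\,\theta^4$.}
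\end{remark}

\section{Optimality conditions and accessibility}

For $p_0\in\R^n$, let $p$ solve the forward adjoint equation
\begin{equation}\label{adj}
-dp_t=f_y^\top p_t\,dt+\sum_if_{z^{(i)}}^\top p_t\,dW_t^i ,
\end{equation}
where the derivatives are taken at $(t,X_t,0,0,*)$.

\begin{lemma}\label{support}
Suppose that $\langle p_0,\cdot\rangle\ge0$ on $K(0,T,X_0)$. Then for each $\tau<T$, almost surely, $\langle p_\tau,\cdot\rangle\ge0$ on $K(\tau,T,X_\tau)$.
\end{lemma}

\begin{proof}
Let $a_i$ be the maps given by Lemma \ref{dpp} for $K(\tau,T,\cdot)$. Let $A\in\mathcal F_\tau$ and $0<\varepsilon\le1$. By convexity, $\varepsilon1_Aa_i(X_\tau)\in K(\tau,T,X_\tau)$. Solve (\ref{eq}) on $[0,\tau]$ with this terminal value and the control $*$. Then $y_0\in K(0,T,X_0)$ by Lemma \ref{dpp}, and $\|y,z\|_4=O(\varepsilon)$ by (\ref{stab}). Moreover $|f-f_yy-f_zz|\le C(|y|^2+|z|^2)$. It\^o's formula for $\langle p_t,y_t\rangle$ gives
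\[
0\le\langle p_0,y_0\rangle=\varepsilon\,\E\big[1_A\langle p_\tau,a_i(X_\tau)\rangle\big]+O(\varepsilon^2).
\]
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $A$ and $i$ are arbitrary, the lemma follows.
\end{proof}

\subsection{Necessary optimality conditions}

Consider the cost (\ref{cost}), with $g$ continuously differentiable. Following \cite{Ba}, we make the integral cost a component of the state. We add to $f$ the component
\[
h(t,x,\gamma+y,D\gamma+z,v)-h(t,x,\gamma,D\gamma,*).
\]
This defines a generator $\widetilde f$ in dimension $n+1$, with spaces $\widetilde V_k$. For the solution with terminal value zero,
\begin{equation}\label{mayer}
J(v)-J(u)=g(y_0^u+y_0)-g(y_0^u)-y_0^{n+1}.
\end{equation}
The adjoint process starting from $(g_y(y_0^u),-1)$ is $\widetilde p=(p^u,-1)$. Here $p^u$ is the adjoint process of \cite{DZ,Ba}, associated with the Hamiltonian $H=\langle p,b\rangle-h$.

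\begin{theorem}\label{mp}
(Necessary optimality conditions of half-integer order). Assume that $\widetilde f$ satisfies (\ref{H}) and that $u$ is optimal. Let $\tau<T$, and let $k\ge3$ be odd. Then, almost surely on the event that $(\tau,X_\tau)$ is $k$-regular for $\widetilde f$,
\[
\widetilde p_\tau\perp\widetilde V_{k-1}(\tau,X_\tau)\quad\Longrightarrow\quad\widetilde p_\tau\perp\widetilde V_k(\tau,X_\tau).
\]
\end{theorem}

\begin{proof}
The right side of (\ref{mayer}) is minimal at $0$ on the convex set $\widetilde K(0,T,X_0)$. Its gradient at $0$ is $\widetilde p_0$, so $\langle\widetilde p_0,\cdot\rangle\ge0$ on this set. By Lemma \ref{support}, almost surely $\langle\widetilde p_\tau,\cdot\rangle\ge0$ on $\widetilde\A(\tau,\tau+\theta,X_\tau)$ for all $\theta\le T-\tau$. If the implication failed at a $k$-regular point, Corollary \ref{order} would give a negative value.
\end{proof}

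\begin{remark}
{\rm The theorem also applies with $U$ replaced by any Borel subset containing $*$. Take $\{*,v,v'\}$ and $k=3$. The premise says that $v$ and $v'$ maximize the Hamiltonian, as $u_\tau$ does. Subtracting two of the vectors (\ref{V3}), we obtain at the $3$-regular points of this subsystem
\[
\big\langle H_{z^{(i)}}(v)-H_{z^{(i)}}(u_\tau),\ b(v')-b(u_\tau)\big\rangle=0,\qquad 1\le i\le d,
\]
along the optimal trajectory. This equality plays the role of the Goh condition.

For example, let $n=d=1$, $U=\{0,1\}$, $b=v$, $\xi=0$, $g=0$ and $h=v\sin z$. The control $u=0$ satisfies the maximum principle and has cost zero. The weights of $\widetilde f$ are $(2,3)$. By Corollary \ref{order}, $-\inf J\asymp T^{3/2}$ as $T\to0$. So the order $\theta^{3/2}$ met in \cite{Ba} does occur, and it can decide optimality. With $n=2$, $b=(v,z^1)$ and $h=\sin y^1\sin y^2$, the weights are $(2,3,7)$, and $-\inf J\asymp T^{7/2}$.

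There is no such implication for even $k$. With $n=1$, $b=v$ and $h=\sin^2z$, the control $u=0$ is optimal, while $\widetilde p=(0,-1)$ is orthogonal to $\widetilde V_3$ and not to $\widetilde V_4$.}
\end{remark}

\subsection{Necessary and sufficient condition for accessibility}

The last result needs neither regularity of the point nor a short horizon. Its analytic part adapts the classical argument behind \cite{SJ}.

\begin{theorem}
(Rank condition for accessibility). Assume (\ref{H}), and let $X=W$. If $V_N(t,x)=\R^n$ for some $N$ and some $(t,x)\in[0,T]\times\R^d$, then $\A(0,T,0)$ has interior points. If $f(\cdot,v)$ is real analytic for every $v\in U$, the converse holds.
\end{theorem}

\begin{proof}
The set where $V_N=\R^n$ is open. It therefore contains an $N$-regular point $(\tau,x)$ with $0<\tau<T$. By Theorem \ref{main}, $K(\tau,T,W_\tau)$ has interior points with positive probability. Suppose that $\A(0,T,0)$ has none. By Lemma \ref{convex}, it is orthogonal to some $p_0\ne0$. Lemma \ref{support}, applied to $\pm p_0$, shows that $p_\tau\perp K(\tau,T,W_\tau)$ almost surely. But the fundamental matrix of the linear equation (\ref{adj}) is invertible, so $p_\tau\ne0$ almost surely. This is a contradiction.

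Now let $f$ be analytic, and suppose that $V_\infty=\bigcup_kV_k$ is everywhere a proper subspace. We first show that its dimension is constant. Repeat Definition \ref{flag} with polynomials in place of smooth scalar functions, and let $\mathcal W$ be the union of the resulting modules. Its elements are analytic. By induction on $k$, each element of $\V_k$ agrees, to any given order at any given point, with an element of the $k$-th of these modules. So the values of $\mathcal W$ span $V_\infty$ at every point.

Take $\nu=1$ and $v=*$ in (\ref{rule}), with a single nonzero $\mathbf z_j$ or $\mathbf y_j$. This shows that $\mathcal W$ is stable under
\[
\nabla_i=\partial_i-f_{z^{(i)}}\qquad\text{and}\qquad\mathcal L-f_y-\sum_if_{z^{(i)}}\partial_i ,
\]
with the derivatives of $f$ taken at $(t,x,0,0,*)$. Subtracting $\frac12\sum\nabla_i^2$ from the second operator leaves $\partial_t$ plus a matrix. Thus, for each coordinate direction, $\mathcal W$ is stable under an operator $\partial+M$ with $M$ analytic. Along a line in this direction, solve $P'=M^\top P$, starting from a vector orthogonal to $V_\infty$. For $e\in\mathcal W$, the function $\langle P,e\rangle$ is analytic and all its derivatives vanish at the starting point. So $P$ remains orthogonal to $V_\infty$. It follows that $\dim V_\infty$ is constant.

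Let $y$ and $z$ be smooth maps with values in $V_\infty$ and $V_\infty^d$. Near each point they agree with elements of $\V_\nu$ and $\V_\nu^d$ for some $\nu$. All the Taylor coefficients of $\rho\mapsto F^v(\rho^\nu y,z)$ then lie in $V_\infty$. By analyticity, $F^v(y,z)\in V_\infty$.

Since $[0,T]\times\R^d$ is contractible, there are a smooth invertible matrix $G$ and a fixed subspace $V$ with $V_\infty=GV$. By (\ref{cov}), $f_G$ maps $V\times V^d$ into $V$. It satisfies the bounds in (\ref{H}) for $|x|\le R$. Take any control, and replace it by $*$ after the exit of $W$ from this ball. The solution with $y_T=0$ vanishes from the exit time on. Before that time, the equation with generator $f_G$ can be solved in $V$. By uniqueness, $y_0\in V_\infty(0,0)$. Letting $R\to\infty$ and using (\ref{stab}), we obtain $\A(0,T,0)\subset V_\infty(0,0)$, which has no interior point.
\end{proof}

\end{document}
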